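# The Minimax Sample Complexity of Learning Transferable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward learned by Inverse Reinforcement Learning (IRL) should remain near-optimal when the dynamics change. Existing guarantees for actively selecting dynamics apply only after a warm-up, whose length depends on the unknown reward and can be exponential in the inverse temperature $\eta$. We determine the *total* number of demonstrations needed to learn a $d$-dimensional linear reward that is $\varepsilon$-optimal in each of $K$ given dynamics. For fixed $d\ge3$, up to logarithmic factors, the minimax number is

$$\frac1\varepsilon\,\min\Big\{\eta,\ \frac1\varepsilon,\ K^{2/(d-1)}\Big\}^{(d-3)/2}.$$

The upper bound holds for all stochastic dynamics and all horizons, with no warm-up, coverage or eigenvalue condition. The lower bound shows that the cost of the warm-up cannot be removed in general. We also determine the minimax number when the dynamics must be selected in advance. It is $\varepsilon^{-1}\min\{\eta^{d-1},\varepsilon^{-(d-1)},K\}$, so interaction more than halves the exponent.

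## 1 Introduction

A main reason to infer a reward from demonstrations is that the reward can be optimized again under new dynamics. Demonstrations from one environment do not suffice for this, but demonstrations from several can [6, 18, 20]. This has motivated methods that choose where the expert demonstrates [1, 16].

Villin et al. [22] gave the first sample complexity guarantee for this problem with an entropy-regularized expert. Their method cycles through the available dynamics and then selects greedily. After $n$ demonstrations, its worst-case transfer error decays as $1/n$, with a coefficient that does not involve the number of dynamics.

This guarantee starts only once every identifiable direction of the reward has been localized. That can take $e^{\Omega(\eta)}$ demonstrations with one parameter and two dynamics (Remark 3.6). Villin et al. observe that the warm-up is unnecessary in their experiments, and list this gap first among their limitations. Their motivating question therefore remains open:

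> *Counting every demonstration, how many are needed to learn a transferable reward, and how many does active selection save?*

**Contributions.** We answer both parts in the minimax sense. Let $m=\min\{\eta,1/\varepsilon\}$. Up to logarithms and factors depending only on $d$, the following numbers of demonstrations are necessary and sufficient.

| Selection of dynamics | Demonstrations |
|---|---|
| Active, $d\le3$ | $1/\varepsilon$ |
| Active, $d\ge4$ | $\min\{m^{(d-3)/2},\,K^{1-2/(d-1)}\}/\varepsilon$ |
| Offline (fixed in advance), horizon at least 2 | $\min\{m^{d-1},\,K\}/\varepsilon$ |

1. We give an algorithm that attains the active bound on every family of dynamics (Theorem 3.4). For fixed $d$, its cost is polynomial in $1/\varepsilon$, uniformly in $\eta$ and $K$.
2. We prove a matching lower bound, which holds even for learners that output a separate policy for each dynamics (Theorem 3.5). When $\log K$ is small compared with $d$ and $\eta$, the complexity is $K/\varepsilon$ up to logarithms and a factor polynomial in $d$.
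3. We prove matching upper and lower bounds for offline selection (Theorem 4.1).

## 2 Problem formulation

**Notations.** Norms are Euclidean and $\mathbb B$ is the unit ball of $\mathbb R^d$. A convex body is a compact convex set with nonempty interior. Constants $C_d$ depend only on $d$ and may change between occurrences. The symbols $\tilde O,\tilde\Theta$ hide such constants and powers of $\log(1/\varepsilon)$ and $\log(1/\delta)$, where $\delta$ is the failure probability. They hide no dependence on $\eta$, $K$, the horizon, or the numbers of states and actions.

**Regularized MDPs.** We use the model of [22]. States and actions are finite and the horizon is $H$. Dynamics $P$ consist of an initial distribution and a transition kernel. Given features $\phi(s,a)\in\mathbb R^d$, the value of a policy is

$$V^\pi_P(\theta)=\mathbb E^\pi_P\sum_{h=1}^H\Big(\langle\theta,\phi(s_h,a_h)\rangle-\eta^{-1}\log\pi_h(a_h\mid s_h)\Big).$$

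We write $f_P(\theta)=\max_\pi V_P^\pi(\theta)$, and $\pi^\theta$ for the optimal policy.

**Setting.** The learner knows $\phi$, $\eta$ and a family $\mathcal P$ of at most $K$ dynamics. In each round it selects $P\in\mathcal P$ and sees one trajectory of $\pi^{\theta^E}$ under $P$. An *active* learner may base its selection on earlier trajectories. An *offline* learner may not.

**Objective.** Define

$$D_P(\theta,\theta')=f_P(\theta)-f_P(\theta')-\langle\nabla f_P(\theta'),\theta-\theta'\rangle,\qquad \Delta(\theta,\theta')=\max_{P\in\mathcal P}D_P(\theta,\theta').$$

The suboptimality of $\pi^{\hat\theta}$ under $P$ is $D_P(\theta^E,\hat\theta)$, so the transfer error is $\Delta(\theta^E,\hat\theta)$.

Let $N_{\rm act}$ be the least $n$ with the following property. For all finite state and action spaces, features and families $\mathcal P$, some active learner with $n$ demonstrations has transfer error at most $\varepsilon$ with probability at least $3/4$, for every $\theta^E$. Define $N_{\rm off}$ in the same way for offline learners.

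**Structural assumption.** We assume $\theta^E\in\mathbb B$ and $\|\phi(s,a)\|\le1/H$, so returns lie in $[-1,1]$. For general bounds $B_\theta,B_\phi$, replace $\eta$ by $\eta HB_\phi B_\theta$ and $\varepsilon$ by $\varepsilon/(HB_\phi B_\theta)$. Throughout, $\eta\ge1$, $\varepsilon\le1/100$, and

$$m=\min\{\eta,1/\varepsilon\},\qquad q=\max\{1,(d-1)/2\},\qquad M=\min\{m,K^{1/q}\}.$$

## 3 Actively learning transferable rewards without a warm-up

Our method keeps a convex body of plausible rewards and treats its centroid as a candidate answer. It selects dynamics on which every plausible expert that the candidate serves badly would behave differently from the candidate. The data then either remove a constant fraction of the volume or halve the worst-case error. The reward is never required to be localized.

### 3.1 Reward estimation

A *design* is a vector of integer counts $(n_P)_{P\in\mathcal P}$ of size $n=\sum_Pn_P\ge1$. It defines the convex function

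$$F(\theta)=\sum_Pn_PD_P(\theta,\theta^E).$$

The arguments of $D_P$ appear here in the opposite order from the objective.

**Lemma 3.1.** *Let $\zeta,\delta\in(0,1)$ and $\iota=\log(2(3/\zeta)^d/\delta)$. From demonstrations drawn according to a fixed design, one can construct a compact convex set $G(\mathcal C)\subseteq\mathcal C$ for every convex body $\mathcal C\subseteq\mathbb B$. With probability at least $1-\delta$, for all $\mathcal C\ni\theta^E$ simultaneously,*

$$G(\mathcal C)\supseteq\mathcal C\cap(\theta^E+\zeta\mathbb B),\qquad \max_{G(\mathcal C)}F\le220\,\iota\,\big(\operatorname{diam}\mathcal C+\eta^{-1}+n\zeta\big).$$

*Proof sketch.* The negative log-likelihood is not convex under stochastic dynamics, but its expectation is [21]. We prove multiplicative concentration on a net, with constants independent of $H$, and take the convex hull of the likely net points. See Appendix B. ∎

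### 3.2 Dynamics selection

We measure how well $P$ separates two rewards by

$$S_P(\theta,\theta')=D_P(\theta,\theta')+D_P(\theta',\theta)=\langle\nabla f_P(\theta)-\nabla f_P(\theta'),\theta-\theta'\rangle .$$

Proofs for this subsection are in Appendix C.

**Lemma 3.2.** *On $\mathbb B\times\mathbb B$, we have $D_P\le S_P\le\min\{4,\ 23\eta D_P\}$.*

The next lemma determines the rate.

**Lemma 3.3.** *Let $\mathcal C\subseteq\mathbb B$ be a convex body with centroid $\bar\theta$. Suppose $L=\max_{\theta\in\mathcal C}\Delta(\theta,\bar\theta)>\varepsilon$, and let $\lambda=L/(4(d+1))$. There is a design of size at most*

$$\Gamma=\varepsilon^{-1}\min\big\{9dK,\ C_dM^{q-1}\log^3(2M)\big\}$$

*such that $\sum_Pn_PS_P(\theta,\bar\theta)\ge1$ for every $\theta\in\mathcal C$ with $\Delta(\theta,\bar\theta)\ge\lambda$.*

*Proof sketch.* Consider the parts of the level set $\{\Delta(\cdot,\bar\theta)=\lambda\}$ where the relevant $D_P$ has slope about $v\lambda$. An argument from polytope approximation covers these parts with $v^{(d-1)/2}$ dynamics. A large slope also means that $S_P$ is large, so each of these dynamics needs only $1/(v\lambda)$ demonstrations. The product is $v^{(d-3)/2}/\lambda$, and Lemma 3.2 bounds $v$. ∎

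> **Algorithm 1: Active IRL by centroid testing**
>
> Input: parameters $\zeta,J,\kappa$, specified in Appendix D. Set $\mathcal C=\mathbb B$ and repeat at most $J$ times:
>
> 1. Compute $\bar\theta$, $L$ and $\lambda$ as in Lemma 3.3. If $L\le\varepsilon$, return $\bar\theta$.
> 2. Run $\kappa$ copies of the design of Lemma 3.3. Compute $G(\mathcal C)$ from these demonstrations, with failure probability $\delta/J$.
> 3. If $\bar\theta+\frac{1}{d+1}(\mathcal C-\bar\theta)\not\subseteq G(\mathcal C)$, **cut**: set $\mathcal C\leftarrow G(\mathcal C)$.
> 4. Otherwise, **certify**: set $\mathcal C\leftarrow\{\theta\in\mathcal C:\Delta(\theta,\bar\theta)\le2\lambda\}$.
>
> Return $0$ if the loop ends or $\mathcal C$ loses its interior.

### 3.3 Transfer guarantees

Proofs for this subsection are in Appendix D.

**Theorem 3.4.** *For every family $\mathcal P$ and every $\theta^E\in\mathbb B$, Algorithm 1 has transfer error at most $\varepsilon$ with probability at least $1-\delta$. It uses $O\big(d^4\,\Gamma\log^2(d\Gamma/\delta)\big)$ demonstrations, which is at most*

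$$\frac1\varepsilon\min\Big\{C_d\,M^{q-1}\log^5\frac1{\varepsilon\delta},\ \ O\Big(d^5K\log^2\frac{dK}{\varepsilon\delta}\Big)\Big\}.$$

*Proof sketch.* A cut removes a constant fraction of the volume. If no cut occurs, $F$ is small around $\bar\theta$, so its gradient at $\bar\theta$ is small. This bounds $\sum_Pn_PS_P(\theta^E,\bar\theta)$, and Lemma 3.3 shows that the certify step keeps $\theta^E$. Each certify step halves $L$. ∎

The bound with $M=m$ also covers infinite families on fixed state and action spaces. By uniform continuity, a finite subfamily approximates $\Delta$ to within $\varepsilon/2$.

**Theorem 3.5.** *For all $d,H,K\ge1$,*

$$N_{\rm act}\ge\frac1{512\,\varepsilon}\max\Big\{1,\frac M{64d}\Big\}^{q-1}.$$

*If $K\le2^{\min\{d,\,\eta/96\}}$ and $\varepsilon\le1/256$, then also $N_{\rm act}\ge K/(2048\,\varepsilon)$. Both bounds hold for learners that output an arbitrary policy for each dynamics.*

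*Proof sketch.* Each dynamics offers one special move. The expert wants this move in exactly one of them and almost never takes it in the others. The learner must find that one by search. ∎

Together, the theorems give $N_{\rm act}=\tilde\Theta(M^{q-1}/\varepsilon)$. For $d\ge4$, the minimax error after $n$ demonstrations is therefore, up to the same factors,

$$\min\Big\{n^{-2/(d-1)},\ \frac{\eta^{(d-3)/2}}n,\ \frac{K^{1-2/(d-1)}}n\Big\}.$$

**The warm-up cannot be removed.** For deterministic dynamics, the rate of [22] after the warm-up is $d^2/(\eta n)$ up to logarithms. At that rate, about $d$ demonstrations would give error $3d/(8\eta)$. Now take $\rho^2=24d/\eta$ and $\varepsilon=\rho^2/64$ in Lemma D.1, with $\eta$ large. The resulting dynamics are deterministic, and reaching this error requires $\Omega(\min\{K,(\eta/24d)^{(d-1)/2}\})$ demonstrations. When this quantity is much larger than $d$, every algorithm with that rate needs a warm-up at least this long.

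**Remark 3.6 (Greedy selection can be exponentially slower).** Take $d=H=1$, $\theta^E=1/4$ and $\eta$ large. Let $P_1$ and $P_2$ each offer a choice between a zero-feature move and a special move. The special move has log-odds $\eta\theta/4$ in $P_1$ and $\eta(\theta-1/2)$ in $P_2$ (Appendix D.2 shows how to realize the offset).

In one dimension, the rule of [22] selects the larger Hessian at the current estimate. This is $P_1$ at both $\theta=0$ and $\theta=1$. Without a warm-up, with probability at least $1-ne^{-\eta/16}$, the first $n$ demonstrations all show the special move in $P_1$. The estimate then stays at $1$, and its error under $P_2$ tends to $1/4$ as $\eta$ grows.

Both Hessians at $\theta^E$ are at most $\eta e^{-\eta/16}$, so the warm-up condition of [22] also needs $e^{\Omega(\eta)}$ demonstrations. Algorithm 1 needs $\tilde O(1/\varepsilon)$.

## 4 Offline selection

Round-robin and the offline rule of [22] fix their queries in advance. The next theorem gives the best guarantee available to any such method.

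**Theorem 4.1.** *For all $d,K\ge1$ and $H\ge2$,*

$$N_{\rm off}=\tilde\Theta\Big(\frac{\min\{m^{d-1},K\}}{\varepsilon}\Big).$$

*Proof sketch.* For the lower bound, each dynamics hides a rare decision behind a gate. The expert enters the gate only if $\theta^E$ lies in a thin tube, and there are about $m^{d-1}$ such tubes. An offline learner must spend $1/\varepsilon$ demonstrations on each.

For the upper bound, about $m^{d-1}/\rho$ dynamics suffice to detect non-affinity of any $f_P$ on any convex set of diameter $\rho$. Each needs about $\rho/\varepsilon$ demonstrations. See Appendix E. ∎

For large families and nearly deterministic experts, offline selection thus costs $\varepsilon^{-d}$, while active selection costs $\varepsilon^{-q}$. For $d=3$, the comparison is $\varepsilon^{-3}$ against $\varepsilon^{-1}$.

## 5 Related Work

**Learning from given dynamics.** Identifiability from several environments is studied in [6, 18], and transfer in [20]. Schlaginhaufen and Kamgarpour [21] prove fast rates in one environment after a burn-in, together with a local lower bound. We use their value-derivative formulas and their observation that the expected negative log-likelihood is the convex min-max loss. Horizon-independent likelihood bounds for behavior cloning are due to Foster et al. [9].

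**Choosing dynamics.** Amin and Singh [1] select environments in which the expert's whole policy is revealed. Kleine Buening et al. [16] give an empirical method, and Larian et al. [17] study a teacher who selects environments. Bergerault et al. [4] analyze active reward learning in games, with a warm-up exponential in $\eta$.

Our model and objective are those of [22]. Their bound is instance-dependent and can be smaller than ours on well-conditioned families. Ours count all demonstrations and are tight in the worst case.

**Online inverse optimization.** Repeated IRL [2] and contextual recommendation [10, 19] have guarantees polynomial in $d$, and [2, 10] use cutting planes. They charge errors only on tasks where the expert's feedback is available. Theorem 3.5 shows that a guarantee on all dynamics, including unqueried ones, is exponentially harder.

**Active learning and convex approximation.** Hard instances with one exceptional point on a sphere appear in active classification [7]. Jun et al. [14] prove an exponential lower bound for pure exploration in logistic bandits. Our active lower bound uses the same idea, tuned to the exact exponent.

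Querying a teaching set for a central hypothesis goes back to Hegedűs [12]. Lemma C.1 adapts the polytope approximation argument of Dudley [8] and Bronshtein and Ivanov [5]. The volume argument of Lemma E.2 is in the spirit of barycentric spanners [3].

## 6 Conclusion

We determined the minimax number of demonstrations for learning a transferable linear reward, with and without interaction, as a function of the accuracy, the temperature and the number of dynamics. Transfer requires neither localization nor coverage. In the worst case, however, it requires a search whose cost grows exponentially with the dimension, and active selection more than halves the exponent of that cost.

**Limitations and future work.** First, the bounds match only up to logarithms and factors depending on $d$. We show these factors are polynomial only in the regime $K\le2^{\min\{d,\eta/96\}}$. Second, our algorithms use nets and are not computationally efficient in high dimension. Third, the lower bounds create offsets by duplicating actions, which takes a number of actions exponential in $\eta$. With two actions, the active lower bound holds with $d-1$ in place of $d$ (Remark D.2). Finally, it remains open which structure in natural families, such as mazes, rules out the hard instances.

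# Appendix

## A Notations and Preliminaries

**MDPs.** Fix $P$. Let $p_\theta$ be the trajectory law of $\pi^\theta$, and let $\mathcal F_h$ be the history up to and including $s_h$. The function $f_P$ is smooth, convex and 1-Lipschitz. The soft values $V_h^\theta,Q_h^\theta$ are also 1-Lipschitz in $\theta$. Define

$$\ell_h(\theta)=-\eta^{-1}\log\pi_h^\theta(a_h\mid s_h)=V_h^\theta(s_h)-Q_h^\theta(s_h,a_h).$$

Under any policy $\pi$, the Bellman equation telescopes to

$$\mathbb E^\pi\Big[\sum_{t\ge h}\ell_t(\theta)\,\Big|\,\mathcal F_h\Big]=V_h^\theta(s_h)-\mathbb E^\pi\Big[\sum_{t\ge h}\langle\theta,\phi(s_t,a_t)\rangle\,\Big|\,\mathcal F_h\Big].$$

Writing $p^\pi$ for the trajectory law of $\pi$, this gives

$$f_P(\theta)-V_P^\pi(\theta)=\eta^{-1}\mathrm{KL}(p^\pi\|p_\theta),\qquad D_P(\theta',\theta)=\eta^{-1}\mathrm{KL}(p_\theta\|p_{\theta'}).\tag{1}$$

Let $\xi_h=\ell_h(\theta')-\ell_h(\theta)$. Under $p_\theta$, we have $\mathbb E\sum_h\xi_h=D_P(\theta',\theta)$ and

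$$|\xi_h|\le2\|\theta'-\theta\|,\qquad\mathbb E[e^{-\eta\xi_h}\mid\mathcal F_h]=1,\qquad\mathbb E\Big[\sum_{t\ge h}\xi_t\,\Big|\,\mathcal F_h\Big]\le2\|\theta'-\theta\|.\tag{2}$$

**Khasminskii's inequality [15].** Let $k_h\ge0$ be $\mathcal F_h$-measurable, with $\mathbb E[\sum_{t\ge h}k_t\mid\mathcal F_h]\le a$ for all $h$. Then $Z=\sum_hk_h$ satisfies

$$\mathbb EZ^j\le j!\,a^{j-1}\,\mathbb EZ\qquad(j\ge1).\tag{3}$$

To see this, use $Z^j\le j!\sum_{h_1\le\dots\le h_j}k_{h_1}\cdots k_{h_j}$ and sum out the last index $j-1$ times.

**Convex bodies.** We use three classical facts about a convex body $\mathcal C$ with centroid $0$.

- (Minkowski–Radon) $-\mathcal C\subseteq d\,\mathcal C$.
- (Grünbaum [11]) Every closed halfspace containing $0$ contains at least $1/e$ of the volume of $\mathcal C$.
- (John [13]) After a linear change of coordinates, $d^{-1/2}\mathbb B\subseteq\operatorname{conv}(\mathcal C\cup-\mathcal C)\subseteq\mathbb B$. Hence $d^{-3/2}\mathbb B\subseteq\mathcal C\subseteq\mathbb B$.

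**Non-affinity.** For a compact set $A$, let $W_P(A)$ be the infimum over $g\in\mathbb R^d$ of the oscillation of $f_P-\langle g,\cdot\rangle$ on $A$. This is monotone in $A$. For any point $y$,

$$W_P(A)\le\max_{\theta\in A}D_P(\theta,y).\tag{4}$$

Conversely, let $s>0$ and suppose $\theta$, $x$ and $x'=x-(\theta-x)/s$ lie in $A$. Then

$$D_P(\theta,x)\le(1+s)W_P(A).\tag{5}$$

Indeed, for $\varphi=f_P-\langle g,\cdot\rangle$, convexity gives $D_P(\theta,x)\le\varphi(\theta)-\varphi(x)+s(\varphi(x')-\varphi(x))$. Both (4) and (5) hold for any differentiable convex function.

## B Proofs of Section 3.1

**Lemma B.1.** *Let $X=\sum_h\xi_h$, $D=D_P(\theta',\theta)$, $b=\|\theta'-\theta\|+1/\eta$ and $\mu=1/(12b)$. Under $p_\theta$,*

$$\mathbb Ee^{\mu X}\le e^{3\mu D},\qquad\mathbb Ee^{-\mu X}\le e^{-\mu D/3}.$$

*Proof.* Let $k_h=\mathbb E[\xi_h\mid\mathcal F_h]$ and $Z=\sum_hk_h$, so that $\mathbb EZ=D$. Put $\chi(y)=e^{-y}-1+y$, which satisfies $\chi(y)\ge y^2/(2+|y|)$. By (2), $\eta k_h=\mathbb E[\chi(\eta\xi_h)\mid\mathcal F_h]$. Hence $k_h\ge0$ and $\mathbb E[\xi_h^2\mid\mathcal F_h]\le2bk_h$.

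Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E[e^{2\mu\xi_h}\mid\mathcal F_h]\le e^{3\mu k_h},\qquad\mathbb E[e^{-2\mu\xi_h}\mid\mathcal F_h]\le e^{-\mu k_h}.$$

Thus $e^{2\mu X-3\mu Z}$ and $e^{-2\mu X+\mu Z}$ have expectation at most one. Cauchy–Schwarz and (3) with $a=2b$ give

$$(\mathbb Ee^{\mu X})^2\le\mathbb Ee^{3\mu Z}\le1+\frac{3\mu D}{1-6\mu b}=1+6\mu D,$$

$$(\mathbb Ee^{-\mu X})^2\le\mathbb Ee^{-\mu Z}\le1-\mu D+2\mu^2bD=1-\tfrac56\mu D.\qquad∎$$

**Proof of Lemma 3.1.** Let $\hat L(\theta)$ be the sum of $\ell_h(\theta)$ over all steps of all demonstrations. Let $\mathcal N\subset\mathbb B$ be a $\zeta$-net of size at most $(3/\zeta)^d$, and put $b_y=\|y-\theta^E\|+1/\eta$. By Lemma B.1, Markov's inequality and a union bound, with probability at least $1-\delta$ every $y\in\mathcal N$ satisfies

$$\tfrac13F(y)-12b_y\iota\le\hat L(y)-\hat L(\theta^E)\le3F(y)+12b_y\iota.\tag{6}$$

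Given $\mathcal C$, set $b=\operatorname{diam}\mathcal C+1/\eta+n\zeta$. Let $\mathcal N'$ be the set of net points within $\zeta$ of $\mathcal C$. Accept $y\in\mathcal N'$ if $\hat L(y)\le\min_{\mathcal N'}\hat L+36b\iota$, and define

$$G(\mathcal C)=\mathcal C\cap\big(\operatorname{conv}\{\text{accepted points}\}+\zeta\mathbb B\big).$$

Suppose $\theta^E\in\mathcal C$, so that $b_y\le b$ on $\mathcal N'$. The function $F$ is $2n$-Lipschitz and vanishes at $\theta^E$. Any $y\in\mathcal N'$ within $2\zeta$ of $\theta^E$ therefore has $F(y)\le4b$, and so $\hat L(y)-\hat L(\theta^E)\le24b\iota$. Every $y\in\mathcal N'$ has $\hat L(y)-\hat L(\theta^E)\ge-12b\iota$. Hence all points of $\mathcal N'$ within $2\zeta$ of $\theta^E$ are accepted, which proves the inclusion.

An accepted $y$ has $\hat L(y)-\hat L(\theta^E)\le60b\iota$, so $F(y)\le216b\iota$ by (6). By convexity, $F\le216b\iota+2n\zeta\le220b\iota$ on $G(\mathcal C)$. ∎

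## C Proofs of Section 3.2

**Proof of Lemma 3.2.** The bounds $D_P\le S_P\le4$ are immediate. It remains to show $D_P(\theta',\theta)\le22\eta D_P(\theta,\theta')$.

Let $\psi(y)=1-(1+y)e^{-y}\ge0$. Then $\chi(y)\le(1+y_+)\psi(y)$. For $y\ge0$ this is equivalent to $1+y+y^2/2\le e^y$, and for $y\le0$ it follows by comparing derivatives.

Work under $p_\theta$. Let $\sigma$ be the first $h$ with $\sum_{t\le h}\xi_t>1$, or $H$ if there is none. Put $Y=\eta\sum_{t\le\sigma}\xi_t$, so $Y\le5\eta$ by (2). The variable $e^{-Y}$ is the likelihood ratio of $p_{\theta'}$ to $p_\theta$ for the stopped trajectory. Hence $\mathbb EY=\mathbb E\chi(Y)$. Moreover, by data processing and (1),

$$\mathbb E\psi(Y)=\mathbb E[-Ye^{-Y}]\le\eta D_P(\theta,\theta').$$

Since $\psi(y)>1/4$ for $y\ge1$, we also have $\Pr(Y>\eta)\le4\mathbb E\psi(Y)$. By (2), the steps after $\sigma$ contribute at most $4\Pr(Y>\eta)$ to $\mathbb E\sum_h\xi_h$. Therefore

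$$D_P(\theta',\theta)\le\eta^{-1}\mathbb E\chi(Y)+4\Pr(Y>\eta)\le(1+5\eta+16\eta)\,D_P(\theta,\theta').\qquad∎$$

**Lemma C.1.** *Let $\gamma>0$, and let $\mathcal L$ be a family of 1-Lipschitz affine functions with $\alpha(0)\le0$ for all $\alpha\in\mathcal L$. There is a subfamily $\mathcal L'$ of size at most $C_d(1+1/\gamma)^{(d-1)/2}$ such that every $x\in\mathbb B$ with $\sup_{\mathcal L}\alpha(x)\ge\gamma$ has $\max_{\mathcal L'}\alpha(x)\ge0$.*

*Proof.* The set $Y$ of such $x$ is compact. So some finite subfamily has a maximum $\varphi$ that exceeds $\gamma/2$ on $Y$. Let $\Sigma=\{x\in\mathbb B:\varphi(x)=\gamma/2\}$.

For $x\in\Sigma$, let $\alpha_x$ attain the maximum. Its gradient is nonzero, and we let $\nu_x$ be the unit vector in that direction. Then $\langle\nu_x,x-y\rangle\ge0$ for all $y\in\Sigma$. Let $x^*=x+t_x\nu_x$, with $t_x\ge1$, be the point where this ray meets the sphere of radius 2. For $x,y\in\Sigma$,

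$$\langle x^*-y^*,x-y\rangle\ge\|x-y\|^2+\langle\nu_y,y-x\rangle .$$

By Cauchy–Schwarz, it follows that $\langle\nu_y,y-x\rangle\le\|x^*-y^*\|^2/4$.

Choose a maximal $\sqrt\gamma$-separated set of points $y^*$, and let $\mathcal L'$ consist of the corresponding $\alpha_y$. These points lie on a sphere, so $\mathcal L'$ has the stated size. Every $x\in\Sigma$ has $\alpha_y(x)\ge\gamma/2-\gamma/4>0$ for some $\alpha_y\in\mathcal L'$. Every point of $Y$ has the form $tx$ with $x\in\Sigma$ and $t\ge1$. Finally, $\alpha_y(tx)\ge\alpha_y(x)$ because $\alpha_y(0)\le0$. ∎

**Proof of Lemma 3.3.** Translate so that $\bar\theta=0$, and omit the second argument of $D_P$, $S_P$ and $\Delta$. Then $S_P(\theta)=\langle\nabla D_P(\theta),\theta\rangle$ is nondecreasing along rays from $0$. It therefore suffices to treat the points of

$$\mathcal Z=\{z\in\mathcal C:\Delta(z)=\lambda\}.$$

Taking $n_P=\lceil1/\lambda\rceil$ for all $P$ gives the bound $9dK/\varepsilon$. For the other bound, let

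$$\bar M=\min\{23\eta,\ 4/\lambda,\ K^{1/q}\}\in[1,32dM].$$

*Step 1 (bounding the slopes).* If $\bar M=K^{1/q}$, include each dynamics $\lceil1/(\bar M\lambda)\rceil\le5/(\bar M\lambda)$ times. This costs at most $5\bar M^{q-1}/\lambda$ and handles every $z$ with $\max_PS_P(z)>\bar M\lambda$. If $\bar M\ne K^{1/q}$, Lemma 3.2 shows that no such $z$ exists. So we may restrict $\mathcal Z$ to the points where $S_P(z)\le\bar M\lambda$ for all $P$.

*Step 2 (choosing witnesses).* A dynamics used to cover $z$ must have large $S_P(z)$ as well as large $D_P(z)$. We arrange this by choosing at each $z$ a witness with the least information relative to its loss.

Let $a=3$ if $d\ge4$, and $a=\log_2(4\bar M)$ otherwise. Define

$$u_P(z)=\big(2D_P(z)/\lambda-1\big)_+^a\in[0,1],\qquad v_P(z)=S_P(z)/\lambda .$$

Among the $P$ with $u_P(z)>0$, let $P_z$ maximize $u_P(z)/v_P(z)$, and call its values $u_z,v_z$. Some $P$ has $u_P(z)=1$, so $1/2<v_z\le\bar Mu_z$.

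Partition $\mathcal Z$ into classes according to the powers of two $u,v$ with $u_z\in[u,2u)$ and $v_z\in[v,2v)$. Nonempty classes satisfy

$$1/(4\bar M)\le u\le1,\qquad1/2\le v\le2\bar Mu,\qquad v\lambda\le4 .$$

Hence there are $O(\log^2(2\bar M))$ classes. Fix one, and set

$$\omega=\tfrac\lambda2\big(1+(u/2)^{1/a}\big),\qquad\gamma=\tfrac\lambda2\big(u^{1/a}-(u/2)^{1/a}\big)\ge\frac{\lambda u^{1/a}}{4a}.$$

Each $z$ in the class has $D_{P_z}(z)\ge\omega+\gamma$. If any $Q\in\mathcal P$ has $D_Q(z)\ge\omega$, then $u_Q(z)\ge u/2$. The maximality of $P_z$ then gives

$$D_Q(z)\ge\omega\quad\Longrightarrow\quad S_Q(z)\ge v\lambda/4.\tag{7}$$

*Step 3 (covering a class).* Change coordinates linearly so that $d^{-3/2}\mathbb B\subseteq\mathcal C\subseteq\mathbb B$. This does not affect the values of $D_P$ and $S_P$. For $z$ in the class, let $g_z=\nabla D_{P_z}(z)$ and

$$\alpha_z(\theta)=D_{P_z}(z)+\langle g_z,\theta-z\rangle-\omega\ \le\ D_{P_z}(\theta)-\omega .$$

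Then $\alpha_z(0)\le0$ and $\alpha_z(z)\ge\gamma$. For $\theta\in\mathcal C$, the same tangent inequality gives $\langle g_z,\theta\rangle\le L+S_{P_z}(z)$. Hence $\|g_z\|\le C_dv\lambda$.

Apply Lemma C.1 to the functions $\alpha_z$ divided by this bound. It yields at most $C_d(avu^{-1/a})^q$ dynamics such that each $z$ in the class has $D_Q(z)\ge\omega$ for one of them. Include each of these $\lceil4/(v\lambda)\rceil\le8/(v\lambda)$ times. By (7), this handles the class at a cost of at most

$$C_d\,a^q\,v^{q-1}u^{-q/a}/\lambda .$$

*Step 4 (summing).* If $d\ge4$, then $q\ge3/2$ and

$$v^{q-1}u^{-q/3}\le(2\bar M)^{q-1}u^{2q/3-1}\le(2\bar M)^{q-1}.$$

If $d\le3$, then $q=1$ and $u^{-1/a}\le2$. In both cases the total over all classes is at most $C_d\bar M^{q-1}\log^3(2\bar M)/\lambda$. The claim follows from $\lambda\ge\varepsilon/(8d)$ and $\bar M\le32dM$. ∎

## D Proofs of Section 3.3

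### D.1 Upper bound

**Proof of Theorem 3.4.** We may assume $\Gamma\ge1/\varepsilon$. For an absolute constant $c_0$, set

$$\zeta=\Big(\frac\delta{d\Gamma}\Big)^{c_0},\quad J=\Big\lceil8d\log\frac2\zeta+\log_2\frac{16}\varepsilon\Big\rceil,\quad\iota=\log\frac{2J(3/\zeta)^d}\delta,\quad\kappa=\lceil900d(d+1)\iota\rceil .$$

Since $\kappa=O(c_0d^3\log(d\Gamma/\delta))$, a large enough $c_0$ ensures $\kappa\Gamma\zeta\le1$ and $2\zeta\le\varepsilon/(8d)$. The algorithm uses at most $J\kappa\Gamma$ demonstrations, which is the stated bound.

Each phase uses fresh data. So with probability at least $1-\delta$, Lemma 3.1 holds in every phase. On this event, $F\le880\iota$ on $G(\mathcal C)$ whenever $\theta^E\in\mathcal C$. We show that $\mathcal C\supseteq\mathbb B\cap(\theta^E+\zeta\mathbb B)$ throughout, and we count both kinds of step.

*Cut steps.* Lemma 3.1 preserves the inclusion. Let $y\in\bar\theta+\frac1{d+1}(\mathcal C-\bar\theta)$ lie outside $G(\mathcal C)$. The body $y+\frac d{d+1}(\mathcal C-\bar\theta)$ lies in $\mathcal C$, has centroid $y$, and has volume at least $\operatorname{vol}(\mathcal C)/e$. Some closed halfspace containing $y$ misses $G(\mathcal C)$. By Grünbaum's inequality,

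$$\operatorname{vol}G(\mathcal C)\le(1-e^{-2})\operatorname{vol}\mathcal C .$$

The set $\mathbb B\cap(\theta^E+\zeta\mathbb B)$ contains a ball of radius $\zeta/2$. So there are at most $8d\log(2/\zeta)$ cut steps.

*Certify steps.* By the Minkowski–Radon inclusion, the point $y=\bar\theta+\frac{\bar\theta-\theta^E}{d(d+1)}$ lies in $\bar\theta+\frac1{d+1}(\mathcal C-\bar\theta)$, and hence in $G(\mathcal C)$. Let $(n_P)$ be the design from Lemma 3.3. Since $F$ is convex and nonnegative,

$$\kappa\sum_Pn_PS_P(\theta^E,\bar\theta)=\langle\nabla F(\bar\theta),\bar\theta-\theta^E\rangle\le d(d+1)F(y)<\kappa .$$

Lemma 3.3 now gives $\Delta(\theta^E,\bar\theta)<\lambda$. The function $\Delta(\cdot,\bar\theta)$ is convex and 2-Lipschitz, and $2\zeta\le\lambda$. So the new set is convex and the inclusion is preserved.

By (4), every later body $\mathcal C'$ has $W_P(\mathcal C')\le2\lambda$ for all $P$. Applying (5) at its centroid with $s=d$ gives $L'\le2(d+1)\lambda=L/2$. Since $L\le4$ always, there are at most $1+\log_2(4/\varepsilon)$ certify steps.

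The algorithm therefore returns at line 1 within $J$ phases. At that point $\Delta(\theta^E,\bar\theta)\le L\le\varepsilon$. ∎

### D.2 Lower bound

A *move* with feature $x$ and weight $w$ is a group of identical actions, whose number is proportional to $w$. It leads to an absorbing state, and collects the total feature $x$ evenly over the current and remaining steps. Any positive rational weights can be realized on a common finite action set. The optimal policy selects a move with probability proportional to $we^{\eta\langle\theta,x\rangle}$. The *null state* is absorbing and has zero features.

**Lemma D.1.** *Let $v_1,\dots,v_k$ be unit vectors at pairwise distance at least $\rho$, where $\rho\le1$ and $2\le k\le K$. If $\eta\rho^2\ge24\min\{d,\log_2k\}$ and $\varepsilon\le\rho^2/64$, then $N_{\rm act}\ge k\rho^2/(512\varepsilon)$.*

*Proof.* Let $g=\eta\rho^2/8\ge3$ and $p=64\varepsilon/\rho^2\le1$. Choose $o\in[\eta-2g,\eta-g]$ with $e^{o}$ rational.

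The dynamics $P_i$ start in a state $s_i$ with probability $p$, and in the null state otherwise. State $s_i$ offers a default move with feature $0$ and weight $1$, and a special move with feature $v_i$ and weight $e^{-o}$. Let $\theta^E=v_j$ with $j$ uniform.

Let $x_{ij}$ be the probability of the special move at $s_i$ under $v_j$. Its log-odds are $\eta-o-\eta\|v_i-v_j\|^2/2$. These are at least $g$ if $i=j$, and at most $-\eta\|v_i-v_j\|^2/4\le-2g$ otherwise.

*Step 1 (special moves are rare).* We claim $\sum_jx_{ij}\le2$ for each $i$. If $g\ge3\log_2k$, this follows from $ke^{-2g}\le1$. Otherwise $g\ge3d$. By a volume bound, at most $(2t+3)^d\le5^{td}$ of the $v_j$ have distance in $[t\rho,(t+1)\rho)$ from $v_i$. Hence $\sum_{j\ne i}x_{ij}\le\sum_{t\ge1}5^{td}e^{-6dt}\le1$.

*Step 2 (an output succeeds for at most one $j$).* Suppose a policy takes the special move at $s_i$ with probability at most $1/2$ when $i=j$, or at least $1/2$ when $i\ne j$. By (1), its suboptimality under $P_i$ is at least

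$$\frac p\eta\log\cosh\frac g2\ge\frac{pg}{4\eta}=2\varepsilon .$$

So a successful output must favor the special move at $s_j$ and nowhere else.

*Step 3 (coupling).* Run the learner against a reference expert who always takes the default move. By Step 2, the output of this run succeeds for at most one $j$. Couple this run with the run under $v_j$ until the first special move. A query to $P_i$ breaks the coupling with probability $px_{ij}$.

The reference run does not depend on $j$. So by Step 1, the probability of a break within $n$ queries, averaged over $j$, is at most $2np/k$. The success probability is therefore at most $(1+2np)/k$. Reaching $3/4$ requires $n\ge k/(8p)$. ∎

**Proof of Theorem 3.5.** We first show that $N_{\rm act}\ge1/(40\varepsilon)$ for all parameters. Use one dynamics, which starts in a decision state with probability $p=10\varepsilon$ and in the null state otherwise. The decision state has two moves of equal weight, with features $0$ and $e_1$. Let $\theta^E=\pm e_1$.

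By (1), each policy loses at least $p\,\eta^{-1}\log\cosh(\eta/2)\ge0.12p>\varepsilon$ for one of the signs. The data do not depend on the sign unless the decision state is visited. So the success probability is at most $1/2+np$, which proves this bound. It covers the cases $d\le3$, $M<64d$ and $K=1$.

For $d\ge2$ and $\rho\le1$, a cap of Euclidean radius $\rho$ covers at most a fraction $\rho^{d-1}/2$ of the unit sphere. So the sphere has a $\rho$-separated subset of size at least $2\rho^{-(d-1)}$. This also holds for $d=1$.

If $d\ge4$ and $M\ge64d$, apply Lemma D.1 with $\rho^2=64d/M$ and $k=\lfloor2\rho^{-(d-1)}\rfloor\le K$. This gives $N_{\rm act}\ge(M/64d)^{q-1}/(512\varepsilon)$. For the second claim, apply it with $\rho=1/2$ and $k=K$. ∎

**Remark D.2 (Two actions).** Take unit vectors $v_i\in\mathbb R^{d-1}$, rewards $(v_j,1)/\sqrt2$, and special features $(v_i,\rho^2/8-1)/\sqrt2$ with weight $1$. The log-odds are those of Lemma D.1 with $\eta/2$ in place of $\eta$. So the same proof works with two actions, with $d-1$ in place of $d$ and different absolute constants.

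## E Proofs of Section 4

### E.1 Lower bound

For $d=1$, use $N_{\rm off}\ge N_{\rm act}$. Let $d\ge2$, and choose $\sigma\in[10d/m,11d/m]$ with $e^{\eta\sigma}$ rational. The grid $\sigma\mathbb Z^{d-1}\cap[0,1/(2\sqrt d)]^{d-1}$ has at least $m^{d-1}/C_d$ points. Keep $k$ of them, where $k$ is the smaller of $K$ and the size of the grid. Index their coordinates by $2,\dots,d$.

For each kept point $y$, the dynamics $P_y$ start in a gate state with the following options.

- There are $2(d-1)$ exit moves, with features $\pm e_j$ and weights $e^{\mp\eta y_j}$.
- There is an entry option with weight $2(d-1)$ and zero feature. It leads to a decision state with probability $p$, and to the null state otherwise.

The decision state has two moves of equal weight, with features $\pm e_1/2$. This respects the feature bound because $H\ge2$.

The candidate rewards are $\theta_z^\pm=(\pm1/2,z)$, with $z$ a kept point. Under either sign, the value of the decision state exceeds that of the null state by $w=\eta^{-1}\log\cosh(\eta/4)>0.03$. Set $p=3\varepsilon/w\le100\varepsilon\le1$.

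*The sign must be learned.* The value $V^\pi_{P_z}$ is affine in $\theta$. So the suboptimalities of any policy under $\theta_z^+$ and $\theta_z^-$ sum to at least

$$f_{P_z}(\theta_z^+)+f_{P_z}(\theta_z^-)-2f_{P_z}\big((0,z)\big)=\frac2\eta\log\frac{1+e^{3\eta\varepsilon}}2\ge3\varepsilon .$$

No output succeeds for both signs.

*The decision state is rarely seen.* Suppose $\|z-y\|_\infty=t\sigma$ with $t\ge1$. Since $\sigma\ge6\varepsilon$ and $\eta\sigma\ge10d$, the expert $\theta_z^\pm$ enters the gate of $P_y$ with probability at most

$$2d\,e^{3\eta\varepsilon-\eta t\sigma}\le2d\,e^{-5dt}.$$

There are at most $3^{td}$ such $z$. So for each $y$, the entry probabilities sum over $z$ to at most $2$.

Offline queries are independent of $z$. For uniform $z$, the decision state is therefore visited in $n$ demonstrations with probability at most $2np/k$. Data that contain no visit have the same probability under both signs. Hence the success probability is at most $1/2+2np/k$, and $N_{\rm off}\ge k/(800\varepsilon)$. ∎

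### E.2 Upper bound

Fix $\gamma\le1/100$. For a large absolute constant $C$, define $r\le1$ by

$$1/r=Cd\min\{\eta,1/\gamma\}\log(1/\gamma).$$

**Lemma E.1.** *For each $P$ there is a twice continuously differentiable convex function $\tilde f_P$ on $\mathbb R^d$ such that:*

- *$|\tilde f_P-f_P|\le\gamma$ on $\mathbb B$, and $\tilde f_P$ is 2-Lipschitz on $3\mathbb B$;*
- *$\nabla^2\tilde f_P(\theta+v)\preceq e\,\nabla^2\tilde f_P(\theta)$ for all $\theta$ and all $\|v\|\le r$.*

*Proof.* If $\eta\ge1/\gamma$, convolve $f_P$ with the density proportional to $e^{-d\|x\|/\gamma}$. This density has mean norm $\gamma$, and a shift of length $r$ changes it by a factor of at most $e$. The claims follow.

Now let $\eta<1/\gamma$. Let $\phi(\tau)=\sum_h\phi(s_h,a_h)$, and let $A=\sum_hA_h$ with $A_h=\mathbb E[\phi(\tau)\mid\mathcal F_h,a_h]-\mathbb E[\phi(\tau)\mid\mathcal F_h]$ under $p_\theta$. By [21], in the form stated in [22, Lemma B.1],

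$$\nabla^2f_P(\theta)[w,w]=\eta\,\mathbb E\langle w,A\rangle^2,\qquad\nabla^3f_P(\theta)[w,w,v]=\eta^2\,\mathbb E\big[\langle w,A\rangle^2\langle v,A\rangle\big].$$

Let $v,w$ be unit vectors. The variables $\langle v,A_h\rangle\in[-2,2]$ are among the increments of the Doob martingale of $\langle v,\phi(\tau)\rangle\in[-1,1]$. So (3) applies to $k_h=\mathbb E[\langle v,A_h\rangle^2\mid\mathcal F_h]$ with $a=1$. As in Lemma B.1, $\mathbb Ee^{\pm\langle v,A\rangle/2-Z/4}\le1$, and therefore

$$\big(\mathbb Ee^{\pm\langle v,A\rangle/4}\big)^2\le\mathbb Ee^{Z/4}\le4/3 .$$

The same holds for $w$. Split the third derivative according to whether $|\langle v,A\rangle|\le T$, and use Cauchy–Schwarz on the tail. This gives

$$\big|\nabla^3f_P[w,w,v]\big|\le\eta T\,\nabla^2f_P[w,w]+O(\eta^2e^{-T/8}).$$

For a suitable $T=O(\log(1/\gamma))$, the last term is at most $\eta T\gamma$. Set $\tilde f_P=f_P+\gamma\|\cdot\|^2/2$. Then $\log\nabla^2\tilde f_P(\cdot)[w,w]$ is $\eta T$-Lipschitz, and $\eta Tr\le1$. ∎

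**Lemma E.2.** *For each $\rho\in[r,3]$ there is a subfamily $\mathcal Q_\rho\subseteq\mathcal P$ of size at most $C_d\log(1/\gamma)/(\rho r^{d-1})$ with the following property. Let $E=-E$ be compact and convex, with $z+E\subseteq\mathbb B$ and $\operatorname{diam}E+r\ge\rho$. If $W_Q(z+E)\le\gamma$ for all $Q\in\mathcal Q_\rho$, then $W_P(z+E/8)\le60\gamma$ for all $P\in\mathcal P$.*

*Proof.* Start with $\mathcal Q=\emptyset$. While some triple $(z,E,P)$ violates the property, add $P$ to $\mathcal Q$. We bound the number of additions with a potential.

Let $\tilde D,\tilde W$ refer to the functions $\tilde f_P$, so $|\tilde W-W|\le2\gamma$ on subsets of $\mathbb B$. For $y\in2\mathbb B$, define

$$U_y=\{u\in\mathbb B:\ \tilde D_Q(y\pm u,y)\le18\gamma\ \text{ for all }Q\in\mathcal Q\}.$$

This set is convex and symmetric, and it contains $\gamma\mathbb B$. Hence the potential

$$\Phi=\int_{2\mathbb B}\log\frac{\operatorname{vol}\mathbb B}{\operatorname{vol}U_y}\,dy$$

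is nondecreasing in $\mathcal Q$ and lies in $[0,C_d\log(1/\gamma)]$.

Consider a violation $(z,E,P)$. Take any $x\in z+E/8$ and any $y$ within $r$ of $x$. By Lemma E.1, $\tilde D(y+u,y)$ is within a factor $e$ of $\tilde D(x+u,x)$ for every $u$.

Since $x+E/2\subseteq z+E$, (5) with $s=1$ gives $\tilde D_Q(x+u,x)\le6\gamma$ for all $u\in E/2$ and $Q\in\mathcal Q$. Hence $E/2\subseteq U_y$ before the addition.

Since $z+E/8\subseteq x+E/4$, (4) gives some $u\in E/4\subseteq U_y/2$ with $\tilde D_P(x+u,x)>58\gamma$. Then $\tilde D_P(y+u,y)>18\gamma$, so adding $P$ removes $u$ from $U_y$. By convexity it removes a halfspace through $u$, and with it half of the set $u+U_y/2\subseteq U_y$. Thus $\operatorname{vol}U_y$ is multiplied by at most $1-2^{-d-1}$.

This holds for every $y\in z+E/8+r\mathbb B$. That set has volume at least $(\operatorname{diam}E+r)r^{d-1}/C_d$. So each addition increases $\Phi$ by at least $\rho r^{d-1}/C_d$. ∎

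**Proof of the upper bound in Theorem 4.1.** Take $\gamma=\varepsilon/(C_d\log(1/\varepsilon))$, and then $\kappa=C_d\log^2(1/(\varepsilon\delta))$, with sufficiently large constants. In particular, $\kappa r\ge\gamma$.

*Step 1 (design).* For each scale $\rho\in\{r,2r,4r,\dots\}$ with $\rho\le3$, request $\lceil\kappa\rho/\gamma\rceil\le2\kappa\rho/\gamma$ demonstrations in each $Q\in\mathcal Q_\rho$. By Lemma E.2 and $|\mathcal Q_\rho|\le K$, the total is

$$n=\tilde O\big(\min\{m^{d-1},K\}/\varepsilon\big).$$

If the design is empty, add one arbitrary demonstration.

*Step 2 (estimator).* Apply Lemma 3.1 with $\zeta=r/n$, and work on its event. Starting from $\mathbb B$, replace $\mathcal C$ by $G(\mathcal C)$ repeatedly. Stop after the first replacement that fails to halve $\operatorname{diam}\mathcal C+r$. Output the centroid $\bar\theta$ of the final body $\mathcal C$, and let $R$ be its diameter.

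Then $\theta^E\in\mathcal C$, and on $\mathcal C$,

$$F\le\Lambda(R+r),\qquad\text{where }\Lambda=220\,\iota\,\big(2+1/(\eta r)\big).$$

We have $\iota\le C_d\log(\kappa/(\varepsilon\delta))$ and $1/(\eta r)\le Cd\log(1/\gamma)$. So the choice of $\kappa$ ensures $\kappa\ge2d\Lambda$.

*Step 3 (all dynamics are nearly affine at every scale).* Let $E=(\mathcal C-\bar\theta)\cap(\bar\theta-\mathcal C)$, which contains $(\mathcal C-\bar\theta)/d$. Write $\theta_t=\theta^E+t(\bar\theta-\theta^E)$. For $t\in(0,1]$, choose the scale $\rho$ with $\rho\le\operatorname{diam}(tE)+r<2\rho$.

The set $\theta_t+tE$ lies in $\theta^E+t(\mathcal C-\theta^E)$. Since $F$ is convex and $F(\theta^E)=0$, on this set

$$F\le t\Lambda(R+r)\le2d\Lambda\rho\le\kappa\rho .$$

Hence $D_Q(\cdot,\theta^E)\le\gamma$ there for each $Q\in\mathcal Q_\rho$. By (4) and Lemma E.2,

$$W_P(\theta_t+tE/8)\le60\gamma\qquad\text{for all }P\in\mathcal P\text{ and }t\in(0,1].$$

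*Step 4 (summing over scales).* Fix $P$, and let $\varphi(t)=f_P(\theta_t)$ and $\alpha=1/(8d)$. Then

$$D_P(\theta^E,\bar\theta)=\int_0^1s\,\varphi''(s)\,ds .$$

The points $\theta_{(1\pm\alpha)t}$ lie in $\theta_t+tE/8$. By Step 3,

$$\int(\alpha t-|s-t|)_+\,\varphi''(s)\,ds=\varphi(t+\alpha t)+\varphi(t-\alpha t)-2\varphi(t)\le120\gamma .$$

So the integral of $s\varphi''(s)$ over $[(1-\alpha/2)t,t]$ is at most $240\gamma/\alpha$. The interval $[\varepsilon/8,1]$ is covered by $O(d\log(1/\varepsilon))$ such intervals. The interval $[0,\varepsilon/8]$ contributes at most $\varepsilon/2$, because $|\varphi'|\le2$. Therefore, for every $P\in\mathcal P$,

$$D_P(\theta^E,\bar\theta)\le\varepsilon/2+O\big(d^2\gamma\log(1/\varepsilon)\big)\le\varepsilon .\qquad∎$$
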